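# A One-Inequality Convergence Proof for Simultaneously Perturbed Optimistic Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the simultaneously perturbed optimistic gradient (SPOG) algorithm for payoff-based learning in unconstrained monotone games. Its two guarantees are almost sure convergence to a Nash equilibrium and a mean-square rate of up to $\tilde{\mathcal O}(n^{-2/3})$ under strong monotonicity. They were originally obtained by showing that the fast iterate tracks an implicitly defined fixed point, and then feeding the tracking rate into a second analysis of the slow iterate. We derive both from one descent inequality for an explicit energy, with no fixed point and no tracking estimate. The argument also removes every upper bound on the extrapolation parameter. For slow steps $\beta/n$, the original rate statement omits a necessary condition on $\beta$, and we determine the exact threshold.

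## 1 Introduction

In payoff-based learning, each player sees one number per round, namely their own reward, and must infer from it a direction of improvement. Anonymous (n.d.), henceforth *the source paper*, introduced SPOG for this problem in monotone games with unbounded action spaces. The algorithm couples a fast iterate $Z_n$ to a slow iterate $X_n$.

The original analysis treats the two timescales in turn. It constructs the solution $z^\star(x)$ of $z=x+\gamma v(z)$, controls its regularity and location, and proves a rate for $Z_n-z^\star(X_n)$. Only then does it study $X_n$.

These steps can be avoided because both iterates are driven by the *same* gradient estimate. If their squared errors are added with the right weight, the two gradient terms merge into one, whose sign is given by monotonicity.

| | Source paper | This paper |
|---|---|---|
| Reference point for $Z_n$ | implicit fixed point | $X_n+\eta v(X_n)$ |
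| Descent inequalities | fast, rescaled fast, slow | one |
| Intermediate statements | nine | three |
| Convergence results quoted | Robbins–Siegmund, Polyak, Chung | Robbins–Siegmund |
| Extrapolation parameter $\gamma$ | small, depending on the game | any $\gamma>0$ |

Table 1: Ingredients of the two proofs of Theorems 4.1 and 4.2.

**Our contributions in the context of related work.**

1. We give a short, self-contained proof that SPOG converges almost surely in monotone games (Theorem 4.1), for general parameter sequences and every $\gamma>0$.
2. The same inequality gives the rate in strongly monotone games (Theorem 4.2). The loss $n^\epsilon$ in the original proof becomes $\log^2 n$.
3. We show that the original rate statement is false in the one parameter range where we do not recover it (Proposition 4.3). This counterexample plays no part in the convergence proofs.

Section 2.3 credits the earlier ideas that we use.

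## 2 Preliminaries

### 2.1 Monotone Games in Normal Form

Each player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{D_i}$ and has a differentiable payoff $u_i:\mathbb R^D\to\mathbb R$, where $D=\sum_iD_i$. The *pseudo-gradient* is $v=(v_i)_i$ with $v_i=\nabla_{x_i}u_i$. Norms are Euclidean. For $\mu\ge0$, the game is *$\mu$-monotone* if

$$\langle v(x)-v(x'),x-x'\rangle\le-\mu\|x-x'\|^2\qquad\text{for all }x,x'.\tag{MON}$$

### 2.2 Solution Concepts

Under (MON), each payoff is concave in the player's own action. The set of Nash equilibria is therefore $\mathcal X_\star=\{x:v(x)=0\}$, and it has at most one point if $\mu>0$. Our hypotheses on the game are those of the source paper.

**Assumption 1.** There are constants $L,G>0$ and $\mu\ge0$ such that:

- (i) $v$ is $L$-Lipschitz;
- (ii) the game is $\mu$-monotone;
- (iii) $\mathcal X_\star\neq\emptyset$;
- (iv) $\|\nabla u_i(x)\|\le G(1+\|x\|)$ for all $i$ and $x$.

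### 2.3 Related Work

**Zeroth-order feedback.** One-point gradient estimates go back to Spall (1997) and Flaxman et al. (2005), and were applied to monotone games by Bravo et al. (2018). Subtracting the previous payoff is the residual feedback of Zhang et al. (2022). Huang and Hu (2023) bound this estimator uniformly in games with compact action sets, where they obtain the rate $\mathcal O(n^{-1+\epsilon})$ under strong pseudo-monotonicity. Our Lemma 3.1 is not new: part (i) is standard, and part (ii) condenses the source paper's proof of its Lemma 3.1.

**Two timescales.** We know of no proof of the SPOG theorems other than the original, which follows the tracking approach of Borkar (1997). The closest general argument is that of Doan (2021), who assumes strong monotonicity on both timescales and adds the slow and fast errors with a weight proportional to the ratio of the step sizes. We borrow this form of energy. Chandak (2025) allows a nonexpansive slow map. Both authors work with unbiased noise and measure the fast error from the exact fast equilibrium. Here the constant in the weight is chosen to make the gradient terms merge, and that equilibrium is never needed.

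**Lyapunov methods.** With constant rates and without noise or projections, the continuous-time version of SPOG is linearly equivalent to the Heavy Anchor dynamics, which Gadjov and Pavel (2021) study in monotone games. Our reference point is the extrapolated point of Korpelevich (1976). Its effect is to add a small cross term to the energy, a standard device for damped dynamics; see Gadat et al. (2018) for a stochastic instance. The passage from a convergent subsequence to the whole sequence is the usual quasi-Fejér argument (Combettes and Pesquet, 2015).

### 2.4 The SPSA Gradient Estimator

Let $w$ and $w'$ be uniform on the unit sphere $\mathbb S_i$ and the closed unit ball $\mathbb B_i$ of $\mathbb R^{D_i}$, respectively. For $\phi\in C^1(\mathbb R^{D_i})$ and $\delta>0$, the divergence theorem gives

$$\frac{D_i}{\delta}\,\mathbb E[\phi(z+\delta w)\,w]=\mathbb E[\nabla\phi(z+\delta w')].\tag{1}$$

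Since $\mathbb Ew=0$, subtracting a constant from $\phi$ changes neither side.

## 3 Simultaneously Perturbed Optimistic Gradient

We recall the algorithm. Fix $\gamma>0$, positive sequences $\alpha_n,\beta_n,\delta_n,R_n$, and initial points $X_1,Z_1$. The expanding envelopes are $K_n=\prod_iR_n\mathbb B_i$, with $R_n$ nondecreasing.

At stage $n$, each player draws $W_{n,i}$ uniformly from $\mathbb S_i$, independently of all other draws. The profile $\tilde Z_n=Z_n+\delta_nW_n$ is played, and player $i$ forms

$$V_{n+1,i}=\frac{D_i}{\delta_n}\big(u_i(\tilde Z_n)-u_i(\tilde Z_{n-1})\big)W_{n,i},$$

where the subtracted payoff is $0$ at $n=1$. The update is

$$\begin{aligned}Z_{n+1}&=\operatorname{Proj}_{3K_{n+1}}\big[Z_n+\alpha_n(X_n-Z_n+\gamma V_{n+1})\big],\\ X_{n+1}&=\operatorname{Proj}_{K_{n+1}}\big[X_n+\beta_nV_{n+1}\big].\end{aligned}\tag{SPOG}$$

**Assumption 2.** The ratio $\beta_n/\alpha_n$ decreases to $0$, the ratio $\delta_{n-1}/\delta_n$ is bounded, and

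$$\alpha_n\to0,\qquad\delta_n\to0,\qquad R_n\to\infty,\qquad\frac{\alpha_{n-1}R_n}{\delta_n}\to0.$$

Moreover, $\sum_n\beta_n=\infty$ and $\sum_n\beta_n\varepsilon_n<\infty$, where

$$\varepsilon_n:=\delta_n+\alpha_nR_n^2+\frac{\beta_n^2R_n^2}{\alpha_n^2}.$$

**Assumption 3.** There are $0<a,b,d\le1$ and $\alpha,\beta,\delta,R>0$ such that, for $n\ge2$,

$$\alpha_n=\alpha n^{-a},\qquad\beta_n=\beta n^{-b},\qquad\delta_n=\delta n^{-d}\log^2n,\qquad R_n=R\log n.$$

*Remark.* The condition $\sum_n\beta_n\varepsilon_n<\infty$ collects the three summability conditions of the source paper. That paper also requires $\alpha_n,\beta_n,\delta_n$ to decrease and $\gamma<\min\{\frac1{2L},\frac1{2G\sqrt N}\}$. For the rate, it further requires $\gamma<\frac1{4\mu}$. We need none of these.

Write $\mathbb E_n$ for expectation given $W_1,\dots,W_{n-1}$, which determine $X_n$ and $Z_n$. Throughout, $C$ is a deterministic constant, independent of $n$, whose value may change from line to line. "Large $n$" means beyond a deterministic threshold.

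**Lemma 3.1.** *Under Assumptions 1–2, for large $n$,*

$$\text{(i)}\quad\|\mathbb E_nV_{n+1}-v(Z_n)\|\le LN\delta_n,\qquad\qquad\text{(ii)}\quad\|V_{n+1}\|\le CR_n.$$

Complete proofs of all statements appear in the appendices.

## 4 Results and Analysis

### 4.1 Statement of Main Results

**Theorem 4.1.** *Under Assumptions 1–2, $X_n$ converges almost surely to a (possibly random) Nash equilibrium.*

The source paper states this result without Assumption 3, but its proof passes through its Proposition 4.5, which uses that assumption. Our proof covers general parameter sequences.

For the rate, set

$$f=\min\{d,\ a,\ 2b-2a\},\qquad\rho=\frac{2\mu}{1+\gamma\mu}.$$

**Theorem 4.2.** *Let Assumptions 1–3 hold with $\mu>0$, and let $x^\star$ be the Nash equilibrium. If $b<1$, or if $b=1$ and $\rho\beta>f$, then*

$$\mathbb E\|X_n-x^\star\|^2=\mathcal O(n^{-f}\log^2n).$$

*If $b=1$ and $\rho\beta\le f$, then $\mathbb E\|X_n-x^\star\|^2=\mathcal O(n^{-q})$ for every $q<\rho\beta$.*

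In particular, $a=d=2/3$, $b=1$ and $\rho\beta>2/3$ give the rate $\mathcal O(n^{-2/3}\log^2n)$.

*Remark.* In the source paper's proof, $\tilde{\mathcal O}(n^{-f})$ stands for $\mathcal O(n^{-f+\epsilon})$ for every $\epsilon>0$. Theorem 4.2 gives this conclusion unless $b=1$ and $\rho\beta<f$. The original statement does not exclude that case, but its proof does not cover it. At $b=1$, its use of Chung's lemma requires $\beta\mu\ge2f$, which under its bound on $\gamma$ implies $\rho\beta>3f$. The exception cannot be removed, as the next result shows.

**Proposition 4.3.** *Consider the one-player game $u(x)=-\frac\mu2(x-1)^2$ on $\mathbb R$, which satisfies Assumption 1 with $L=G=\mu>0$. Fix $\gamma>0$ and any parameters other than $R$ that satisfy Assumptions 2–3 with $b=1$ and $\rho\beta<f$. For every $q\in(\rho\beta,f)$, there are $R,c>0$ such that $\mathbb E|X_n-1|^2\ge cn^{-q}$ for all large $n$.*

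When $\gamma\mu<1/4$, this example also meets all of the source paper's bounds on $\gamma$.

### 4.2 Joint Analysis of the Two Timescales

Fix $\theta\in(0,1)$ and put $\ell=L+1/\gamma$. Choose $\eta\in(0,1]$ so small that

$$\eta L\sqrt N\le1\qquad\text{and}\qquad\eta(1+\ell^2)\le2\theta/\gamma.\tag{2}$$

These constants belong to the analysis only. For $p\in\mathcal X_\star$, define the energy

$$\boxed{\ \mathcal E_n(p)=\|X_n-p\|^2+\lambda_n\|H_n\|^2,\qquad H_n=Z_n-X_n-\eta v(X_n),\qquad\lambda_n=\frac{\beta_n}{\gamma\alpha_n}.\ }$$

Its decrease will be measured by

$$S_n=\|Z_n-X_n\|^2+\|v(X_n)\|^2.$$

Note that $\|H_n\|^2\le2S_n$.

To see the reason for this choice, take $\eta=0$ for a moment. To first order, a noiseless step changes the first summand of the energy by $2\beta_n\langle v(Z_n),X_n-p\rangle$. It changes the second by

$$2\beta_n\langle v(Z_n),Z_n-X_n\rangle-\frac{2\beta_n}\gamma\|Z_n-X_n\|^2.$$

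The two inner products add up to $2\beta_n\langle v(Z_n),Z_n-p\rangle\le0$. A small $\eta>0$ contributes a further negative multiple of $\|v(X_n)\|^2$, which identifies the limit as an equilibrium. The next lemma makes this precise.

**Lemma 4.4.** *Let Assumption 1 hold. For $p\in\mathcal X_\star$ and $x,z\in\mathbb R^D$, put $y=z-x$ and*

$$Q(x,z)=\langle v(z),x-p\rangle+\langle v(z)-y/\gamma,\ y-\eta v(x)\rangle.$$

*Then*

$$2Q(x,z)\le-(1-\theta)\rho\|x-p\|^2-\eta\big(\|y\|^2+\|v(x)\|^2\big).$$

Accounting for noise and projections gives the descent inequality.

**Proposition 4.5.** *Let Assumptions 1–2 hold and fix $p\in\mathcal X_\star$. For large $n$,*

$$\mathbb E_n\mathcal E_{n+1}(p)\le\big(1-(1-\theta)\rho\beta_n+C\beta_n\delta_n\big)\mathcal E_n(p)-\frac\eta2\beta_nS_n+C\beta_n\varepsilon_n.\tag{3}$$

Both theorems follow from (3). Theorem 4.1 uses $\sum_n\beta_n\varepsilon_n<\infty$, and Theorem 4.2 uses $\varepsilon_n=\mathcal O(n^{-f}\log^2n)$.

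## 5 Discussion

The convergence of SPOG can be proved without knowing what its fast iterate tracks. The smallness conditions that the original proof places on $\gamma$ fall here on $\eta$, which the players never use. Almost sure convergence therefore requires no knowledge of $L$, $G$ or $\mu$. The full rate at $b=1$ does require $\beta$ to be large enough for the game. As in the source paper, the rates are asymptotic, and their constants depend on the stage at which Lemma 3.1(ii) takes effect.

## References

Anonymous. Simultaneously perturbed optimistic gradient methods for payoff-based learning in games. Manuscript under double-blind review, n.d.

V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29(5):291–294, 1997.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. *Advances in Neural Information Processing Systems*, 31, 2018.

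S. Chandak. Non-expansive mappings in two-time-scale stochastic approximation: Finite-time analysis. arXiv:2501.10806, 2025.

P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25(2), 2015.

T. T. Doan. Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. In *Learning for Dynamics and Control*, 2021. arXiv:2011.01868.

A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, pages 385–394, 2005.

S. Gadat, F. Panloup, and S. Saadane. Stochastic heavy ball. *Electronic Journal of Statistics*, 12, 2018. arXiv:1609.04228.

D. Gadjov and L. Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information. arXiv:2104.11096, 2021.

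Y. Huang and J. Hu. Zeroth-order learning in continuous games via residual pseudogradient estimates. arXiv:2301.02279, 2023.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

J. C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, 33(1):109–112, 1997.

Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos. A new one-point residual-feedback oracle for black-box learning and control. *Automatica*, 136, 2022. arXiv:2006.10820.

## A Stochastic Approximation Theory

We quote one convergence result.

**Theorem A.1** (Robbins and Siegmund, 1971). *Let $U_n,\zeta_n\ge0$ be integrable and adapted, and let $\sigma_n,\xi_n\ge0$ be summable deterministic sequences. Suppose that*

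$$\mathbb E_nU_{n+1}\le(1+\sigma_n)U_n-\zeta_n+\xi_n$$

*for large $n$. Then, almost surely, $U_n$ has a finite limit and $\sum_n\zeta_n<\infty$.*

## B Properties of the Gradient Estimate

*Proof of Lemma 3.1.* (i) Condition on the past and on the other players' draws, and apply (1) to $u_i$ as a function of player $i$'s action. This expresses $\mathbb E_nV_{n+1,i}$ as an average of values of $v_i$ at points within distance $\sqrt N\delta_n$ of $Z_n$. Each of the $N$ blocks of the bias thus has norm at most $L\sqrt N\delta_n$.

(ii) Let $n$ be large. Since $Z_{n-1}\in3K_n$ and projections are nonexpansive,

$$\|Z_n-Z_{n-1}\|\le C\alpha_{n-1}(R_n+\|V_n\|).\tag{4}$$

By Assumption 1(iv), each $u_i$ is $CR_n$-Lipschitz on the segment from $\tilde Z_{n-1}$ to $\tilde Z_n$. Hence

$$\|V_{n+1}\|\le\frac{CR_n}{\delta_n}\Big(\delta_n+\delta_{n-1}+\alpha_{n-1}(R_n+\|V_n\|)\Big).$$

Now $\delta_{n-1}/\delta_n$ is bounded and $\alpha_{n-1}R_n/\delta_n\to0$. So there are deterministic $C_0$ and $n_1\ge4$ such that

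$$\|V_{n+1}\|\le C_0R_n+\tfrac12\|V_n\|\qquad(n\ge n_1).$$

As $R_n$ is nondecreasing, induction gives $\|V_{n+1}\|\le2C_0R_n+\|V_{n_1}\|$. Finally, $\|V_{n_1}\|$ has a deterministic bound, because it involves payoffs only on a fixed compact set. ∎

## C Derivation of the Descent Inequality

### C.1 Proof of Lemma 4.4

Put $w=v(z)-y/\gamma$. Since $x+y=z$,

$$Q(x,z)=\langle v(z),z-p\rangle-\|y\|^2/\gamma-\eta\langle w,v(x)\rangle.$$

The first term is at most $-\mu\|z-p\|^2$, by (MON) and $v(p)=0$. For the last term, $\|w-v(x)\|\le\ell\|y\|$ gives

$$-2\langle w,v(x)\rangle\le\|w-v(x)\|^2-\|v(x)\|^2\le\ell^2\|y\|^2-\|v(x)\|^2.$$

By the second condition in (2), it follows that

$$2Q(x,z)\le-2(1-\theta)\big(\mu\|z-p\|^2+\|y\|^2/\gamma\big)-\eta\big(\|y\|^2+\|v(x)\|^2\big).$$

This proves the lemma if $\mu=0$. If $\mu>0$, we conclude with the Cauchy–Schwarz inequality

$$\|x-p\|^2\le(\|z-p\|+\|y\|)^2\le(1/\mu+\gamma)\big(\mu\|z-p\|^2+\|y\|^2/\gamma\big),$$

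since $1/\mu+\gamma=2/\rho$. ∎

### C.2 Proof of Proposition 4.5

Write $\mathcal E_n=\mathcal E_n(p)$, $Y_n=Z_n-X_n$ and $T(x)=x+\eta v(x)$, so that $H_n=Z_n-T(X_n)$. Take $n$ so large that Lemma 3.1 applies, $p\in K_n$, $\|v(0)\|\le R_n$, $\beta_n\le\alpha_n$ and $\delta_n\le1$.

We first check that the projections do no harm. For $x\in K_{n+1}$, each block of $T(x)$ has norm at most

$$R_{n+1}+\eta\|v(0)\|+\eta L\sqrt NR_{n+1}\le3R_{n+1},$$

by (2). Thus $T(X_{n+1})\in3K_{n+1}$. Since also $p\in K_{n+1}$, nonexpansiveness gives

$$\begin{aligned}\|X_{n+1}-p\|&\le\|X_n-p+\beta_nV_{n+1}\|,\\ \|H_{n+1}\|&\le\|H_n+\gamma\alpha_n(V_{n+1}-Y_n/\gamma)-\Delta_n\|,\end{aligned}$$

where $\Delta_n=T(X_{n+1})-T(X_n)$.

Both $\|V_{n+1}\|$ and $\|Y_n\|$ are at most $CR_n$. Since $X_n\in K_{n+1}$, we also have

$$\|\Delta_n\|\le(1+\eta L)\beta_n\|V_{n+1}\|\le C\beta_nR_n.$$

Squaring therefore yields

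$$\begin{aligned}\|X_{n+1}-p\|^2&\le\|X_n-p\|^2+2\beta_n\langle V_{n+1},X_n-p\rangle+C\beta_n^2R_n^2,\\ \|H_{n+1}\|^2&\le\|H_n\|^2+2\gamma\alpha_n\langle V_{n+1}-Y_n/\gamma,H_n\rangle+C\beta_nR_n\|H_n\|+C\alpha_n^2R_n^2.\end{aligned}$$

Add $\lambda_n$ times the second line to the first, using $\lambda_{n+1}\le\lambda_n$ and $\gamma\alpha_n\lambda_n=\beta_n$. Taking $\mathbb E_n$ and applying Lemma 3.1(i), we obtain

$$\mathbb E_n\mathcal E_{n+1}\le\mathcal E_n+\beta_n\Big[2Q(X_n,Z_n)+C\delta_n\|X_n-p\|+C(\delta_n+\lambda_nR_n)\|H_n\|+C\alpha_nR_n^2\Big].$$

It remains to bound the first three terms in the bracket.

- By Lemma 4.4 and $\|X_n-p\|^2\ge\mathcal E_n-2\lambda_nS_n$, the first is at most $-(1-\theta)\rho\,\mathcal E_n-(\eta-2\rho\lambda_n)S_n$. For large $n$ we have $2\rho\lambda_n\le\eta/4$.
- Since $\|X_n-p\|\le1+\mathcal E_n$, the second is at most $C\delta_n\mathcal E_n+C\varepsilon_n$.
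- By Young's inequality and $\|H_n\|^2\le2S_n$, the third is at most $\frac\eta4S_n+C(\delta_n^2+\lambda_n^2R_n^2)\le\frac\eta4S_n+C\varepsilon_n$.

Together with $\alpha_nR_n^2\le\varepsilon_n$, these bounds give (3). ∎

## D Convergence Proofs

### D.1 Proof of Theorem 4.1

Take $\theta=1/2$. For each fixed $p\in\mathcal X_\star$, inequality (3) and Theorem A.1 show that, almost surely, $\mathcal E_n(p)$ converges and $\sum_n\beta_nS_n<\infty$.

Apply this to finitely many equilibria whose affine hull contains $\mathcal X_\star$. The function $p\mapsto\mathcal E_n(p)-\|p\|^2$ is affine. Hence, on a single event of probability one, $\sum_n\beta_nS_n<\infty$ and $\mathcal E_n(p)$ converges for *every* $p\in\mathcal X_\star$.

Fix an outcome in this event. The sequence $X_n$ is bounded, and $\sum_n\beta_n=\infty$ forces $\liminf_nS_n=0$. So along some subsequence, $S_n\to0$ and $X_n$ tends to a point $x^\star$. By continuity $v(x^\star)=0$, that is, $x^\star\in\mathcal X_\star$. Along the same subsequence,

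$$\mathcal E_n(x^\star)\le\|X_n-x^\star\|^2+2\lambda_nS_n\to0.$$

Since the whole sequence $\mathcal E_n(x^\star)$ converges, its limit is $0$. Therefore $X_n\to x^\star$. ∎

### D.2 Proof of Theorem 4.2

Let $0<q\le f$, with $q<\rho\beta$ if $b=1$. Put $e_n=\mathbb E\,\mathcal E_n(x^\star)$ and $t_n=n^{-q}\log^2n$. Both assertions follow once we show that $e_n=\mathcal O(t_n)$ for every such $q$, with a suitable $\theta$.

Choose $\theta\in(0,1/3)$ such that $(1-3\theta)\rho\beta_n\ge q/n$ for large $n$. Any such $\theta$ works if $b<1$, and a small one works if $b=1$.

We have $\delta_n\to0$ and $\varepsilon_n\le Ct_n$. Taking expectations in (3), we find $n_2$ and $C_1$ such that, for $n\ge n_2$,

$$e_{n+1}\le\big(1-(1-2\theta)\rho\beta_n\big)e_n+C_1\beta_nt_n.$$

Enlarge $n_2$ so that $\rho\beta_n\le1$ and $(1-3\theta)\rho\beta_n\ge q/n$ for $n\ge n_2$. Choose $M\ge C_1/(\theta\rho)$ with $e_{n_2}\le Mt_{n_2}$. If $n\ge n_2$ and $e_n\le Mt_n$, then

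$$e_{n+1}\le\big(1-(1-3\theta)\rho\beta_n\big)Mt_n\le(1-q/n)Mt_n\le Mt_{n+1},$$

where the last step uses $1-q/n\le(1+1/n)^{-q}$. By induction, $\mathbb E\|X_n-x^\star\|^2\le e_n\le Mt_n$ for all $n\ge n_2$. ∎

## E Necessity of the Condition at $b=1$

*Proof of Proposition 4.3.* We take $R=1/(2\log n_0)\le1$ for a large integer $n_0$, chosen last. Then $R_{n_0}=1/2$, so

$$|X_{n_0}-1|\ge\tfrac12,\qquad|Z_{n_0}-1|\le\tfrac52,\qquad1\in3K_n\quad(n\ge n_0).\tag{5}$$

The proof of Lemma 3.1(ii) uses only two facts about the envelopes: they are nested, and $R_n$ bounds their radii. It therefore applies with $\log n$ in place of $R_n$. With (4), this gives $|Z_n-Z_{n-1}|\le C\alpha_{n-1}\log n=o(\delta_n)$, uniformly in $R\le1$. All constants and $o(1)$ bounds below are accordingly deterministic and independent of $n_0$.

Set

$$s_n=\frac{W_n(\tilde Z_n-\tilde Z_{n-1})}{\delta_n}=1+\frac{W_n(Z_n-\tilde Z_{n-1})}{\delta_n}.$$

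Then $\mathbb E_ns_n=1$. Since $\delta_{n-1}/\delta_n\to1$, we also have $|s_n-1|\le1+o(1)$, and hence $\mathbb E_n|s_n|\le1+o(1)$. Factoring the difference of squares in the estimator gives

$$V_{n+1}=-\mu s_n(Z_n-1)+\mathcal O(\delta_n).$$

For $n\ge n_0$ with $n_0$ large, the number $1-\alpha_n-\gamma\mu\alpha_ns_n$ is positive. Nonexpansiveness and (5) then give

$$\begin{aligned}|X_{n+1}-1|&\ge|X_n-1|-\beta_n|V_{n+1}|,\\ |Z_{n+1}-1|&\le(1-\alpha_n-\gamma\mu\alpha_ns_n)|Z_n-1|+\alpha_n|X_n-1|+C\alpha_n\delta_n.\end{aligned}$$

Thus $A_n=\mathbb E|X_n-1|$ and $B_n=\mathbb E|Z_n-1|$ satisfy

$$\begin{aligned}A_{n+1}&\ge A_n-(\mu+o(1))\beta_nB_n-C\beta_n\delta_n,\\ B_{n+1}&\le\big(1-(1+\gamma\mu)\alpha_n\big)B_n+\alpha_nA_n+C\alpha_n\delta_n.\end{aligned}$$

Let $k=q/(2\beta)$ and $\Phi_n=A_n-k(\beta_n/\alpha_n)B_n$. Since $\beta_n/\alpha_n$ decreases to $0$,

$$\Phi_{n+1}\ge(1-k\beta_n)\Phi_n+\big(k(1+\gamma\mu)-\mu-o(1)\big)\beta_nB_n-C\beta_n\delta_n.$$

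The hypothesis $q>\rho\beta$ says that $k(1+\gamma\mu)>\mu$, so the middle term is nonnegative once $n_0$ is large.

Put $\pi_n=\prod_{j=1}^{n-1}(1-\frac q{2j})$, so that $\pi_n\le1$ and $\pi_n\asymp n^{-q/2}$. Dividing by $\pi_{n+1}$ and summing, we get

$$\frac{\Phi_n}{\pi_n}\ge\frac{\Phi_{n_0}}{\pi_{n_0}}-C\sum_{j\ge n_0}j^{q/2-1-d}\log^2j\qquad(n\ge n_0).$$

By (5), $\Phi_{n_0}\ge1/4$ for large $n_0$. The series converges because $q<f\le d$. We may therefore fix $n_0$ so that the right-hand side is at least $1/8$. For all $n\ge n_0$, Jensen's inequality and $A_n\ge\Phi_n$ then give

$$\mathbb E|X_n-1|^2\ge A_n^2\ge\pi_n^2/64\ge cn^{-q}.\qquad∎$$
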